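# Convergence of Q-Learning for Signal Temporal Logic via a Square and a Cube

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Q-learning rule that Jones, Aksaray, Kong, Schwager and Belta proposed for enforcing signal temporal logic specifications under unknown dynamics. We give a short, complete proof of their theorem that the rule converges almost surely. Induction on the remaining time reduces the theorem to a scalar average. The square of this average gives a summability estimate, which shows that its cube has finite total variation. The proof needs no contraction mapping, stochastic approximation theorem or martingale convergence theorem. It covers all four objectives of the original paper, with or without discounting. Two small case studies show what the limit does and does not optimize.

## I. Introduction

We study a controller that learns a timed task from repeated trials, without a model of the system it drives. A typical instance is a robot with noisy motion that must reach a target before a deadline. Jones et al. [1] express such tasks in signal temporal logic (STL). They adapt Q-learning [2] by replacing the sum of rewards with a maximum or a minimum. Their main result [1, Prop. 2] is that the learned table converges to the solution of the corresponding Bellman equation.

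The proof sketched in [1] shows that a Bellman operator is a contraction and then follows Melo [3], who quotes the stochastic approximation theorem of Jaakkola, Jordan and Singh [4]. Later treatments of Q-learning also import a convergence theorem. The elementary proof of Regehr and Ayoub [5] builds an auxiliary decision process and quotes the almost sure Robbins–Monro theorem. The finite-horizon analysis in [6] uses the Borkar–Meyn theorems, and the formalized proof in [7] uses the Robbins–Siegmund theorem. The 2026 survey [8] controls the noise with the martingale convergence theorem.

In this paper, one algebraic identity takes the place of these theorems. From probability we use only the basic rules of conditional expectation, and the fact that a series of nonnegative random variables with summable expectations is almost surely finite.

The individual ideas have precedents. Induction on the horizon is used for fixed-horizon learning by De Asis et al. [9]. Measuring the noise at the limiting table follows Szepesvári and Littman [10], and subtracting an averaged noise sequence follows Tsitsiklis [11]. The estimate for the square goes back to Robbins and Monro [12]. In optimization, such estimates are turned into convergence by a deterministic lemma on slowly varying sequences [13], [14]. Our use of the cube for that step is a discrete form of Tao's alternative to Barbălat's lemma [15]; see also [16]. Our contribution is to combine these ideas into a proof that quotes none of them as a result.

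## II. Signal Temporal Logic

The specifications in [1] have the form $\phi=F_{[0,T]}\psi$ ("eventually $\psi$") or $\phi=G_{[0,T]}\psi$ ("always $\psi$"). The inner formula $\psi$ is decided by a window of $\tau$ consecutive samples, and we number the windows $0,\dots,T$.

Each window has a *robustness degree*, a real number that measures the margin by which $\psi$ holds or fails. The robustness of $F_{[0,T]}\psi$ is the largest of these numbers, and that of $G_{[0,T]}\psi$ is the smallest. Nothing else about STL is needed below.

## III. Model for Reinforcement Learning

The system is a $\tau$-MDP $\langle\mathcal S,Act,\mathcal P\rangle$. This is a finite Markov decision process whose state $\sigma$ lists the last $\tau$ cells visited in a partition of the physical state space. As in [1, Prop. 2], each state carries a robustness value $r(\sigma,\psi)$.

Learning takes place in episodes $k=0,1,\dots$, each with $T$ transitions. Actions may be randomized and may depend on the whole past. Given that past, the current state $\sigma$ and the chosen action $a$, the next state has law $\mathcal P(\sigma,a,\cdot)$.

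Let $\mathcal S_T$ be the set of possible initial states, and let $\mathcal S_{n-1}$ be the set of possible successors of states in $\mathcal S_n$. An *entry in layer $n$* is a triple $z=(\sigma,a,n)$ with $\sigma\in\mathcal S_n$ and $a\in Act$. Other triples are never updated or consulted. An episode *visits* $z$ if it takes action $a$ in state $\sigma$ with $n$ steps remaining, which happens at most once per episode.

**Example 1.** Let $\tau=1$. A robot moves between a cell $o$ and three neighboring cells $u,v,x$. The robustness is constant on each cell. It equals $-1$ on $o$ and $x$, $1$ on $u$, and $h>1$ on $v$. From $o$, the action *safe* leads to $u$, and the action *risky* leads to $v$ or $x$ with equal probability. From the other cells, both actions lead to $o$.

## IV. Problem Formulation

The reward $R(\sigma)$ is $r(\sigma,\psi)$ for the robustness objective, and the indicator that $\sigma$ satisfies $\psi$ for the probability objective. Let $\diamond$ denote the maximum of two numbers for an $F$ formula, and their minimum for a $G$ formula. These choices give the four cases of [1].

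Fix $\gamma\ge0$. For a table $q$, an entry $z=(\sigma,a,n)$ with $n\ge1$, and a successor $\sigma'$, define the target

$$
Y_z(q,\sigma')=R(\sigma)\diamond\Big(\gamma\max_{b\in Act}q(\sigma',b,n-1)\Big). \tag{1}
$$

In all tables, layer $0$ is held at the same prescribed values, for instance $q(\sigma,a,0)=R(\sigma)$. The *optimal Q-function* of [1] is then determined, one layer at a time, by

$$
Q^*(z)=\sum_{\sigma'}\mathcal P(\sigma,a,\sigma')\,Y_z(Q^*,\sigma'). \tag{2}
$$

Outside layer $0$, the initial table $Q_0$ is arbitrary. If episode $k$ visits $z$ and moves to $\sigma'$, the learning rule sets

$$
Q_{k+1}(z)=(1-\alpha_k)Q_k(z)+\alpha_kY_z(Q_k,\sigma'), \tag{3}
$$

where $\alpha_k\in[0,1]$ is the step size. Unvisited entries keep their values. Let $\beta_k(z)$ be the step that $z$ actually receives: $\alpha_k$ if episode $k$ visits $z$, and $0$ otherwise.

**Assumption 1.** We have $\sum_k\alpha_k^2<\infty$, and almost surely $\sum_k\beta_k(z)=\infty$ for every entry $z$ outside layer $0$.

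**Problem 1.** Under Assumption 1, show that $Q_k\to Q^*$ almost surely.

In [1] the divergence condition is written $\sum_k\alpha_k=\infty$, with exploration left implicit. Assumption 1 is its entrywise form, as in the proof [3] on which [1] relies. The two are related as follows.

*The entrywise form is necessary.* Fix the sampled episodes and suppose all $\alpha_k<1$. Adding $1$ to $Q_0(z)$ leaves the lower layers unchanged, so it adds $\prod_{j<k}(1-\beta_j(z))$ to $Q_k(z)$. If $\sum_j\beta_j(z)<\infty$, this product has a positive limit. The two runs then cannot both converge to $Q^*(z)$.

*Under persistent exploration, $\sum_k\alpha_k=\infty$ suffices.* Suppose each episode visits $z$ with probability at least $p>0$, given the past. This holds for $\epsilon$-greedy actions with a fixed $\epsilon>0$ and a fixed initial distribution. Since $e^{-s}\le1-s/2$ on $[0,1]$, successive conditioning gives

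$$
E\exp\Big(-\sum_{k<K}\beta_k(z)\Big)\le\prod_{k<K}\Big(1-\frac{p\alpha_k}{2}\Big)\longrightarrow0 .
$$

Hence $\sum_k\beta_k(z)=\infty$ almost surely.

## V. Convergence of Batch Q-Learning

### A. Statement and proof

**Proposition 1** (cf. [1, Prop. 2]). *Under Assumption 1, the rule (3) converges almost surely to $Q^*$ at every entry, in all four cases and for every $\gamma\ge0$.*

*Proof.* We use induction on the layer, together with the scalar Proposition 2 proved below. Layer $0$ is exact.

Fix $z=(\sigma,a,n)$ with $n\ge1$, and write $\beta_k=\beta_k(z)$ and $e_k=Q_k(z)-Q^*(z)$. If episode $k$ visits $z$ and moves to $\sigma'$, put

$$
\xi_k=Y_z(Q^*,\sigma')-Q^*(z),\qquad \delta_k=Y_z(Q_k,\sigma')-Y_z(Q^*,\sigma').
$$

Otherwise put $\xi_k=\delta_k=0$. The rule becomes

$$
e_{k+1}=(1-\beta_k)e_k+\beta_k(\xi_k+\delta_k). \tag{4}
$$

Let $\mathcal F_k$ be the history up to and including the action chosen in episode $k$ with $n$ steps remaining. Then $\beta_k$ is $\mathcal F_k$-measurable. The variable $\xi_k$ is $\mathcal F_{k+1}$-measurable and takes values in a fixed finite set. By (2), $E[\xi_k\mid\mathcal F_k]=0$.

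A maximum or minimum changes by no more than the largest change in its arguments, so

$$
|\delta_k|\le\gamma\max_{z'\text{ in layer }n-1}|Q_k(z')-Q^*(z')| . \tag{5}
$$

By the induction hypothesis, $\delta_k\to0$ almost surely. Proposition 2, with $C=\sum_k\alpha_k^2$, gives $e_k\to0$ almost surely. ∎

**Proposition 2.** *Let $(\mathcal F_k)$ be a filtration. Let $\beta_k\in[0,1]$ be $\mathcal F_k$-measurable, with $\sum_k\beta_k^2\le C$ for a constant $C$. Let the $\xi_k$ be $\mathcal F_{k+1}$-measurable and bounded by a common constant, with $E[\xi_k\mid\mathcal F_k]=0$. If real sequences $e_k,\delta_k$ satisfy (4), then almost surely on the event $\sum_k\beta_k=\infty$,*

$$
\limsup_k|e_k|\le\limsup_k|\delta_k| .
$$

*Proof.* Rescale so that $|\xi_k|\le1$. Define

$$
w_0=0,\qquad w_{k+1}=(1-\beta_k)w_k+\beta_k\xi_k .
$$

Then $w_k$ is $\mathcal F_k$-measurable and $|w_k|\le1$. The increment $d_k=w_{k+1}-w_k=\beta_k(\xi_k-w_k)$ satisfies $|d_k|\le2\beta_k$.

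*The square.* Expanding $(w_k+d_k)^2$ and using $E[\beta_kw_k\xi_k]=0$ gives

$$
E[w_{k+1}^2]\le E[w_k^2]-2E[\beta_kw_k^2]+4E[\beta_k^2].
$$

Summing over $k$ yields $\sum_kE[\beta_kw_k^2]\le2C$. Therefore, almost surely,

$$
\sum_k\beta_kw_k^2<\infty . \tag{6}
$$

Fix an outcome for which (6) holds and $\sum_k\beta_k=\infty$. The rest of the proof is deterministic.

*The cube.* We have

$$
|w_{k+1}^3-w_k^3|=\big|3w_k^2d_k+(2w_k+w_{k+1})d_k^2\big|\le6\beta_kw_k^2+12\beta_k^2 . \tag{7}
$$

The right side is summable, so $w_k^3$ converges, and hence so does $w_k$. A nonzero limit would contradict (6), because $\sum_k\beta_k=\infty$. Thus $w_k\to0$.

*The remainder.* The difference $y_k=e_k-w_k$ satisfies $y_{k+1}=(1-\beta_k)y_k+\beta_k\delta_k$. If $|\delta_k|\le c$ for all $k\ge K$, induction on $k\ge K$ gives

$$
|y_k|\le c+|y_K|\prod_{j=K}^{k-1}(1-\beta_j).
$$

The product tends to $0$ because $\sum_j\beta_j=\infty$. Hence $\limsup|e_k|=\limsup|y_k|\le c$. This holds for every $c>\limsup|\delta_k|$. ∎

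This solves Problem 1. Since $Act$ is finite, it also follows that, almost surely, every action greedy for $Q_k$ is greedy for $Q^*$ once $k$ is large.

Three parts of the usual argument have dropped out. The layers replace the contraction and its fixed point, which also admits the value $\gamma=1$ used in the experiments of [1]. The noise is evaluated at $Q^*$, so no bound on the iterates is required. Finally, (7) replaces the imported almost sure convergence theorem, along with the maximal or upcrossing inequality behind it.

### B. Variants of the rule

The following extensions are not needed for Proposition 1.

1. *Backward sweeps.* If an episode is processed from its end, the target may use the freshly updated layer $n-1$. This replaces $Q_k$ by $Q_{k+1}$ in $\delta_k$ and in (5). The proof is unchanged, because Proposition 2 does not require $\delta_k$ to be adapted.

2. *Random rewards.* Suppose the reward is bounded and is drawn jointly with $\sigma'$, from a conditional law that depends only on $(\sigma,a)$. Average over this law in (2). Then $\xi_k$ is still bounded and conditionally centered, and (5) still holds.

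3. *Adaptive step sizes.* The steps $\beta_k\in[0,1]$ may be any $\mathcal F_k$-measurable variables that vanish when $z$ is not visited, with $\sum\beta_k=\infty$ and $\sum\beta_k^2<\infty$ almost surely. For each positive integer $C$, apply Proposition 2 to recursion (4) with the steps $\beta_k\mathbf 1\{\sum_{j\le k}\beta_j^2\le C\}$. On almost every outcome these equal the original steps for some $C$.

4. *No time index.* Let $\gamma<1$, drop $n$, and let $k$ count transitions. Here Banach's theorem gives the unique solution of (2), and the iterates are bounded by $\max(\|Q_0\|_\infty,\|R\|_\infty)$. So $L=\limsup\|Q_k-Q^*\|_\infty$ is finite. Since $|\delta_k|\le\gamma\|Q_k-Q^*\|_\infty$, Proposition 2 at each entry gives $L\le\gamma L$. Hence $L=0$.

## VI. Case Study

The paper [1] makes two further claims about the policies involved. Neither is part of the convergence theorem, and Example 1 shows that neither holds in general. We take $\phi=F_{[0,T]}\psi$, with layer $0$ equal to $R$.

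### A. Case Study 1: Robustness vs. probability of satisfaction

Proposition 1 of [1] asserts that a policy maximizing expected robustness also maximizes the probability of satisfaction. It assumes that the state decides $\psi$, that robustness is bounded, and that a smaller signed graph distance to the satisfying set implies stochastically no smaller robustness.

Example 1 meets these assumptions. The satisfying states $u,v$ both have signed distance $-1$. The states $o,x$ have positive distance and share the lowest robustness.

Take $h=5$ and $T=1$, and start at $o$. The action *safe* satisfies $\phi$ with probability $1$ and has robustness $1$. The action *risky* has the larger expected robustness $(5-1)/2=2$, but satisfies $\phi$ with probability only $1/2$.

### B. Case Study 2: The meaning of the limit

For the probability objective with $\gamma=1$, the table $Q^*$ does give the optimal probability of satisfaction. Indeed, for $R\in\{0,1\}$ and $s\in[0,1]$ we have $\max(R,s)=R+(1-R)s$ and $\min(R,s)=Rs$. Thus (2) is the usual dynamic program for reachability or safety.

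For the robustness objective, the discussion in [1] also treats the policy greedy for $Q^*$ as optimal. This can fail because expectation and maximum do not commute, as shown for max-reward learning in [17], [18].

Take $h=2$, $T=2$ and $0<\gamma\le1$, and start at $u$. Then

$$
Q^*(o,\textit{safe},1)=\gamma,\qquad Q^*(o,\textit{risky},1)=\gamma/2 .
$$

The greedy policy chooses *safe* and obtains robustness $1$. But the value $1$ was already secured at the initial state, so *risky* yields expected robustness $(2+1)/2=3/2$. The word "optimal" in the convergence theorem must therefore be read as it is formally defined there, by (2).

## VII. Conclusions and Future Work

We proved the convergence theorem of [1] by one induction and the expansion of a square and a cube. The proof treats both temporal operators, both rewards and every discount factor at once. The cube estimate (7) uses the boundedness of the noise, which is automatic in a finite $\tau$-MDP. A natural next question is whether an equally short argument handles noise that has only bounded conditional variance.
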